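\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bW}{\mathbf{W}}
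\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\cost}{cost}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Polynomial-Time Causal Discovery in Linear Structural Causal Models with Nonlinear Confounding and Deterministic Relations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a general linear structural causal model (SCM), each observed variable is a linear function of other observed variables plus an arbitrary function of hidden sources. Existing guarantees for learning these equations either require the sources to act linearly, so that independent component analysis applies, or rule out feedback and confounding between a variable and its direct causes. We remove both restrictions. Under a quantitative faithfulness assumption, which holds with high probability after a random perturbation, we recover the confounding graph and the structural equations up to the ambiguity inherent in observational data. The running time and the sample size are polynomial whenever each variable is confounded with a bounded number of others. The directed graph may be dense and cyclic, the number of sources is unrestricted, and no variable needs a noise source of its own. The result also solves blind source separation for components that are dependent along an unknown graph of bounded degree. When the nonlinear effects of different sources add up, a second algorithm does the same for every confounding graph, using fourth cumulants and a fixed polynomial amount of time and data.
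\end{abstract}

\section{Introduction}

The aim of causal discovery is to learn which variables of a system influence which others, and how strongly. When experiments are unavailable, this has to be done from observational data, and the main obstacle is that hidden factors may act on several measured variables at once.

A natural model for this situation makes each observed variable a linear combination of its direct causes plus an unknown function of some hidden sources. \citet{yang} call this the linear general SCM (G-SCM), and they call the unknown function a \emph{source mixture}. A shared source is a latent confounder. A variable with no source of its own is a deterministic function of its direct causes and confounders. Their identifiability theorem concerns the propagation SCM (P-SCM), a subclass in which every source mixture is linear. It assumes that the matrix mapping sources to observations has been supplied by blind source separation (BSS), and they single out the reliance on that step as a problem for future work.

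For a general G-SCM there is no such matrix. The observations are still a linear transformation of the source mixtures, but the mixtures are dependent, in an unknown way and along an unknown graph. One therefore has to separate dependent signals. The direct approach searches over exponentially many graphs and solves a nonconvex problem for each.

In this paper we show that the problem can be solved in polynomial time.
\begin{itemize}[itemsep=1pt]
\item For arbitrary source mixtures and a confounding graph of bounded degree, we recover that graph and the identifiable part of every structural equation from polynomially many samples (Theorem~\ref{thm:main}). No restriction is placed on the directed graph.
\item For source mixtures that are sums of arbitrary functions of single sources, the degree bound can be dropped (Theorem~\ref{thm:add}).
\item If the true equations are the unique sparsest ones, a further step extracts them under a dimension or in-degree bound. In the acyclic case this gives the exact causal graph (Corollary~\ref{cor:graph}).
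\end{itemize}
Both theorems need a nondegeneracy assumption on cumulants. We prove that it holds, with an inverse polynomial margin, after a random perturbation (Proposition~\ref{prop:typical}). To our knowledge these are the first polynomial-time guarantees for learning linear structural equations under nonlinear confounding that allow feedback or \emph{bows}, that is, confounded pairs in which one variable directly causes the other.

\textbf{Related work.} With independent non-Gaussian errors, linear SCMs can be learned by independent component analysis (ICA) \citep{shimizu,lacerda}, which has polynomial-time algorithms \citep{frieze}. Latent variables that act linearly are treated by overcomplete ICA or by cumulants \citep{hoyer,saleh,adams,yang,schkoda,cai}. \citet{dai} characterize equivalence for arbitrary linear latent structure with cycles. All of this work relies on the linearity of the confounding.

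The closest results are those that do not. \citet{wang} recover acyclic graphs without bows, using polynomially many tests when both the directed and the bidirected degrees are bounded. \citet{tramontano} allow bows, and decide which coefficients are generically identifiable when an acyclic graph is \emph{given}. They estimate the coefficients by minimizing an empirical measure of dependence. Part (b) of our faithfulness assumption is a quantitative form of their Assumption~1.

In BSS, independent subspace analysis covers dependency graphs that are disjoint unions of cliques \citep{cardoso,theis}, and topographic ICA uses a prescribed neighborhood structure \citep{topo}. Other extensions assume zero patterns in cumulant tensors, such as those implied by pairwise mean independence \citep{mesters,ribot}, or use data from several domains \citep{xu}. Our graph is unknown and may be connected, adjacent components may be correlated, and we observe one distribution. The algorithmic ideas that we borrow are credited where they are used.

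\section{System model}

\textit{Notation.} Matrices are bold, and $[p]=\{1,\dots,p\}$. We write $\kappa(z_1,\dots,z_k)$ for a joint cumulant and $z^{[k]}$ for $k$ repetitions of the argument $z$. Vector arguments produce a tensor. The norm $\|\cdot\|$ is the Euclidean or operator norm. The distance between two subspaces is the norm of the difference of their orthogonal projectors. Running times count real arithmetic operations, with singular value and eigenvalue computations treated as exact at polynomial cost.

\subsection{Generating model}

\begin{definition}[Linear G-SCM]
Let $\mathcal S$ be a finite set of independent sources, with values in arbitrary measurable spaces. The observed vector $X=(x_1,\dots,x_p)^\top$ follows a linear G-SCM if
\[
X=\bA X+\eps,\qquad \eps_i=g_i(S(x_i)),\qquad S(x_i)\subseteq\mathcal S,
\]
where the $g_i$ are measurable, $\bA$ has zero diagonal, and $\bQ=\bI-\bA$ is invertible.
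\end{definition}

The directed graph has an edge $j\to i$ if $A_{ij}\neq0$, and it may contain cycles. We write $q_i^\top$ for the $i$th row of $\bQ$, so that the $i$th structural equation is $q_i^\top X=\eps_i$.

The \emph{confounding graph} $H$ has an edge $i\sim j$ if $S(x_i)\cap S(x_j)\ne\emptyset$. It includes loops: $i\sim i$ exactly when $x_i$ has a source. Let $V$ be the set of such $i$. Put $N(i)=\{j:j\sim i\}$ and $N(I)=\bigcup_{i\in I}N(i)$. Then
\begin{equation}\label{eq:dep}
\eps_I\text{ and }\eps_J\text{ are independent whenever }N(I)\cap J=\emptyset .
\end{equation}
Consequently, a joint cumulant of the $\eps_i$ vanishes unless its indices form a connected set in $H$.

The model permits two kinds of deterministic relation. A variable may share all its sources with others. It may also have no source, in which case it is an exact affine function of its direct causes.

The equations cannot always be recovered one by one, because adding one equation to another need not create new confounding.

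\begin{definition}[Equation spaces]
Write $j\preceq i$ if $N(j)\subseteq N(i)$, and $j\prec i$ if the inclusion is strict. A \emph{class} is a maximal set of indices with the same neighborhood. The \emph{equation space} of $i$ is $U_i=\spn\{q_j:j\preceq i\}$.
\end{definition}

By the symmetry of $\sim$,
\begin{equation}\label{eq:mono}
j\preceq i,\quad j'\preceq i',\quad j\sim j'\qquad\Longrightarrow\qquad i\sim i'.
\end{equation}

\begin{proposition}\label{prop:target}
(a) Any linearly independent $u_1\in U_1,\dots,u_p\in U_p$ are, after reordering and rescaling, the equations of a linear G-SCM that generates $X$ and has confounding graph isomorphic to $H$.

(b) Suppose that $a^\top\eps$ and $b^\top\eps$ are independent only if $a_ib_j=0$ for all $i\sim j$. Then every linear G-SCM generating the distribution of $X$ has at least as many confounding edges as $H$, loops included. Those with equally many have the equations and the graph described in (a).
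\end{proposition}

This is a simple variant of Lemma~3.3 of \citet{tramontano}. It shows that $H$ and $U_1,\dots,U_p$, up to a common relabeling, are the right target for an algorithm.

\begin{example}\label{ex:ring}
Let $p\ge4$ and $\eps_i=g_i(s_{i-1},s_i)$, with indices modulo $p$. No variable has a source of its own. The graph $H$ is a ring, no neighborhood contains another, and each $U_i$ is the line through $q_i$. This holds for every $\bA$, including a complete acyclic graph, in which every confounded pair is a bow.

In contrast, take $x_2=\alpha x_1+\eps_2$ and $x_3=\gamma x_2+\eps_3$, where $x_1$ has a separate source and $2\sim3$. Then $U_2=U_3$ is a plane. It contains the forms $x_3-\gamma x_2$ and $x_3-\alpha\gamma x_1$, and background knowledge is needed to choose between them.
\end{example}

\subsection{Identifiability assumptions}

A single parameter $R\ge\max(p,2)$ controls all margins. Let $d\geq 2$ be an upper bound on every $|N(i)|$, and put
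\[
s=3d^3(d+1),\qquad K=2s+3,\qquad h=K^2 .
\]
For random vectors $Y$ and $Y'$, let $\dep(Y,Y')$ be the largest Frobenius norm of the cross-cumulant tensors $\kappa(Y^{[r]},Y'^{[k]})$ with $r,k\ge1$ and $r+k\le K$.

\begin{assumption}[Conditioning]\label{as:cond}
We have $\|\bQ\|,\|\bQ^{-1}\|\le R$, and all eigenvalues of $\Cov(\eps_V)$ are at least $1/R$. Also $\mathbb E|\eps_i|^{2k}\le R^{2k}$, where $k=K$ in Section~\ref{sec:general} and $k=4$ in Section~\ref{sec:add}.
\end{assumption}

\begin{assumption}[Strong faithfulness]\label{as:faith}
For all $i\sim j$, including $i=j$:
\begin{enumerate}[(a),itemsep=0pt]
\item $\max_{2\le k\le d+2}|\kappa(\eps_i^{[k]},b^\top\eps)|\ge|b_j|/R$ for every $b\in\Real^V$;
\item $\dep(a^\top\eps,b^\top\eps)\ge|a_ib_j|^h/R$ for all $a,b\in[-1,1]^V$ with at most $s$ nonzero entries each.
\end{enumerate}
\end{assumption}

Part (a) says that no combination of the neighbors of $i$ is mean independent of $\eps_i$. Part (b) says that dependence does not cancel between sparse combinations. Both are local, in that each inequality involves a number of cumulants that depends only on $d$.

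\begin{assumption}[Non-Gaussianity of order $k_0$]\label{as:ng}
For every $a\in\Real^V$, some entry of $\kappa(a^\top\eps,\eps^{[k-1]})$ with $3\le k\le k_0$ has absolute value at least $\|a\|_\infty/R$.
\end{assumption}

Assumption~\ref{as:faith}(a) with $j=i$ implies Assumption~\ref{as:ng} with $k_0=d+3$, so we always take $k_0\le d+3$. We state it separately because a smaller $k_0$ gives a faster algorithm. For independent components and $k_0=4$, it is the usual lower bound on skewness or kurtosis.

Call a cumulant of order at least three a \emph{pair cumulant} if its indices lie in a set $\{i,j\}$ with $i\sim j$. Perturbing only these suffices for faithfulness. The same is true for Assumption~\ref{as:add} of Section~\ref{sec:add}.

\begin{proposition}\label{prop:typical}
Let $\phi\ge2$ and $\beta\in(0,1)$. Suppose that the pair cumulants of order at most $K$ are drawn independently and uniformly from intervals of length $1/\phi$, that the other cumulants of order at most $K$ are fixed, and that all of these are bounded by $\phi$. Then, with probability at least $1-\beta$, Assumption~\ref{as:faith} holds with $R=(p\phi/\beta)^{\mathrm{poly}(d)}$.

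With $4$ in place of $K$ and no bound on the degree, Assumption~\ref{as:add} holds with $R=4p^4\phi/\beta$, with the same probability.
\end{proposition}

Appendix~\ref{app:typical} proves this, and shows that such perturbations can be realized without changing the sets $S(x_i)$.

\section{Recovery under general confounding}\label{sec:general}

The exact linear relations are found first. They span $U_0=\ker\Cov(X)$, which is the equation space of every $i\notin V$. Let $m=|V|$, let the columns of $\bO$ be an orthonormal basis of $U_0^\perp$, and put $Y=\bO^\top(X-\mathbb EX)$. The remaining equations are represented by $f_i=\bO^\top q_i$ for $i\in V$. We find a short list of vectors that contains approximations to all of them, and then select a basis from the list.

\subsection{A short list of candidate equations}

For a matrix $\bG$ with $m$ rows, consider the map
\[
\Phi_\bG(u)=\big(\kappa(u^\top Y,\ \bG^\top Y,\ Y^{[k-2]})\big)_{3\le k\le k_0},
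\]
which is linear in $u$. Suppose that the entries of $\bG^\top Y$ involve no $\eps_j$ within distance $k_0-1$ of $i$ in $H$. Then $\Phi_\bG(f_i)=0$. This is a bounded number of linear conditions on $\bG$, so a random $\bG$ meets them approximately with inverse polynomial probability. On the rest of the graph $\bG$ is still random, and we show that this leaves only a bounded number of small singular values. Hence $f_i$ is close to a computable subspace of bounded dimension, which can be searched exhaustively. The idea of guessing kernel vectors comes from the attack of \citet{goubin} on the MinRank problem over finite fields.

\subsection{The dependence cost}

The true error $\eps_i$ is independent of a space of linear forms of codimension $|N(i)|$. Under faithfulness, a combination of the errors in a set $I$ needs codimension at least $|N(I)|$. We use this codimension as a cost. The forms to be excluded are located by
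\[
\bM(u)=\big[\kappa(Y,(u^\top Y)^{[k]})\big]_{2\le k\le d+2}\in\Real^{m\times(d+1)},
\]
in the spirit of inverse regression \citep{li}. Below, a hat means that cumulants are replaced by those of the empirical distribution.

\begin{definition}[Dependence cost]
For a unit vector $u$ and $1\le r\le\min(d,m)$, let $\bPi_{u,r}$ project onto the orthogonal complement of the top $r$ left singular vectors of $\widehat\bM(u)$. Given a tolerance $\tau$, let $\cost(u)$ be the least $r$ with $\widehat\dep(u^\top Y,\bPi_{u,r}Y)\le\tau$, and $\infty$ if there is none.
\end{definition}

We seek a basis of minimum total cost, as \citet{spielman} do with sparsity in dictionary learning. Two difficulties arise. First, Assumption~\ref{as:faith}(b) says nothing about dense combinations of errors, which look nearly Gaussian. We prove that a vector of finite cost is necessarily close to a sparse combination. Second, a greedily chosen basis may be exponentially ill conditioned. We avoid this by giving each candidate a weight that decreases geometrically with its cost, and applying the following result.

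\begin{lemma}[\citealp{ak}]\label{lem:spanner}
Every finite spanning subset of $\Real^m$ contains a basis in which all its elements have coordinates in $[-2,2]$. Such a basis, called a $2$-approximate barycentric spanner, can be found in time polynomial in $m$ and the size of the set.
\end{lemma}

Algorithm~\ref{alg:main} combines these steps. Its parameters are $L=R^{c_0}$, where $c_0$ is a sufficiently large polynomial in $d$, and
\begin{equation}\label{eq:param}
t=L^{-4dh-4},\qquad\tau=t^h/L,\qquad\delta=\tau/L,\qquad D=d^{k_0-1},\qquad D'=k_0D^{k_0-1}.
\end{equation}

\begin{algorithm}[t]
\KwIn{Independent samples of $X$, and $d,k_0,R,\beta$.}
Compute $U_0$, $\bO$ and $m$ from the sample covariance matrix\;
\For{$\lceil4(3R/\delta)^{D^2}\log(2p/\beta)\rceil$ independent trials}{
Draw $\bG\in\Real^{m\times D}$ with independent standard normal entries\;
Take the span of the $\min(D',m)$ bottom right singular vectors of $\widehat\Phi_\bG$, and add a $\delta$-net of its unit sphere to the list\;}
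Discard the candidates of infinite cost\;
Choose $u_1,\dots,u_m$ so that the vectors $L^{-\cost(u_l)}u_l$ form a $2$-approximate barycentric spanner of $\{L^{-\cost(u)}u: u\text{ in the list}\}$\;
Join $l$ and $l'$ in $\widehat H$ if $\widehat\dep(u_l^\top Y,u_{l'}^\top Y)>\sqrt t$\;
\KwOut{$\widehat H$ and $\widehat U_l=U_0+\spn\{\bO u_j:\widehat N(j)\subseteq\widehat N(l)\}$, together with $p-m$ vertices that have no edges and have equation space $U_0$.}
\caption{G-SCM Recovery}\label{alg:main}
\end{algorithm}

\subsection{Main result}

We say that an algorithm \emph{recovers the model to accuracy $\eta$} if, after one relabeling of its output, $\widehat H=H$ and each $\widehat U_i$ is within distance $\eta$ of $U_i$.

\begin{theorem}\label{thm:main}
Let $X$ follow a linear G-SCM with $|N(i)|\le d$ for all $i$, satisfying Assumptions~\ref{as:cond} and~\ref{as:faith}. Let $\eta,\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm~\ref{alg:main}, run with $\max(R,1/\eta,1/\beta)$ in place of $R$, recovers the model to accuracy $\eta$. It uses $(R/\eta\beta)^{C}$ samples and operations, where $C$ depends only on $d$. If Assumption~\ref{as:ng} holds with $k_0\le4$, then $C$ is polynomial in $d$.
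\end{theorem}

The proof is in Appendix~\ref{app:main}. It uses the sources only through \eqref{eq:dep}, and it does not use the diagonal of $\bQ$. The theorem therefore applies to any invertible mixture of signals that have a dependency graph of bounded degree and satisfy the two assumptions.

When the equation spaces are not lines, it is customary to prefer the equations with the fewest nonzero coefficients. Let $P_i$ be the support of $q_i$.

\begin{condition}[Unique sparsest equations]\label{cond:sparse}
For every $i$, every $P\subseteq[p]$ with $|P|\le|P_i|$, and every $u=\sum_{j\preceq i}c_jq_j$,
\[
|c_i|\le R\|u_{P^c}\|\quad\text{if }P\ne P_i,\qquad\qquad\|u-c_iq_i\|\le R\|u_{P^c}\|\quad\text{if }P=P_i .
\]
\end{condition}

This holds for some $R$ exactly when the true equations are, up to order and scale, the only sparsest choice in Proposition~\ref{prop:target}(a); see Appendix~\ref{app:graph}. If $U_i$ is a line, it says that the nonzero coefficients of $q_i$ are at least $1/R$ in absolute value.

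\begin{corollary}\label{cor:graph}
Suppose that Assumption~\ref{as:cond} and Condition~\ref{cond:sparse} hold, and that for each $i$ either $\dim U_i\le d'$ or $x_i$ has at most $d'$ direct causes, where $d'\ge1$. There is an absolute constant $C$ with the following property. From a recovery to accuracy $\eta\le R^{-C}$, one obtains in time $p^{O(d')}$ all supports $P_i$ exactly and all vectors $q_i/\|q_i\|$ to within $R^C\sqrt\eta$, up to order and sign. If the directed graph is acyclic, one obtains the directed graph and $H$ exactly, with their true labels, and $\bA$ to within $R^C\sqrt\eta$.
\end{corollary}

In the setting of Theorem~\ref{thm:main}, $\dim U_i\le d+p-m$. Thus no bound on the number of direct causes is needed if the number of variables without any source is bounded. With cycles, the assignment of equations to variables is ambiguous even in the absence of confounding \citep{lacerda}.

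\section{Comparison with linear P-SCM}

The algorithm of \citet{yang} starts from a separated mixing matrix. Algorithm~\ref{alg:main} starts from samples. It does not estimate the sources or their number, and its guarantee accounts for every estimation error.

The two results are not nested. A source that acts linearly can be cancelled by a linear combination of equations, so a P-SCM may violate Assumption~\ref{as:faith}. Knowing that the confounding is linear can also identify more than the equation spaces. The first half of our algorithm is unaffected by this: Lemma~\ref{lem:list} shows that the list approximates every $f_i/\|f_i\|$ under Assumptions~\ref{as:cond} and~\ref{as:ng} alone. Faithfulness is used only to select from the list.

\subsection{Additive source mixtures}\label{sec:add}

Between P-SCMs and G-SCMs lie the \emph{additive} models, in which $\eps_i=\sum_{\sigma\in S(x_i)}g_{i,\sigma}(\sigma)$ with arbitrary functions $g_{i,\sigma}$. Here $\kappa(\eps_i,\eps_j,\eps_k,\eps_l)$ vanishes unless the four variables share a source. We replace the degree bound and Assumption~\ref{as:faith} by one condition.

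\begin{assumption}[Fourth-order nondegeneracy]\label{as:add}
Index the rows and columns of the matrix $\boldsymbol\Xi$ by the edges of $H$, loops included, and set $\Xi_{\{i,j\},\{k,l\}}=\kappa(\eps_i,\eps_j,\eps_k,\eps_l)$. The smallest singular value of $\boldsymbol\Xi$ is at least $1/R$.
\end{assumption}

Under this assumption, the slices of the fourth cumulant of $\eps$ span all symmetric matrices supported on $H$. The infinitesimal symmetries of the corresponding space for $Y$ can be computed by solving a linear system. They form an algebra whose invariant subspaces reveal the equation spaces. Algorithm~\ref{alg:add} follows this plan. The span of cumulant slices is a standard tool in ICA \citep{foobi}. The symmetry group of a graph's zero pattern was described by \citet{dkz}, and \citet{kayal} used Lie algebras of symmetries to undo an unknown change of basis.

\begin{algorithm}[t]
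\KwIn{Independent samples of $X$, and $R$. Kernels and ranges are computed by thresholding singular values.}
Compute $U_0$, $\bO$ and $m$. Let $\cL$ be the span of the matrices $\kappa(Y,Y,Y_k,Y_l)$\;
$\cA=\{\bJ:\bJ^\top\bZ+\bZ\bJ\in\cL\text{ for all }\bZ\in\cL\}$\;
$\cN=\{\bJ\in\cA:\tr(\bJ\bJ')=0\text{ for all }\bJ'\in\cA\}$, and $F=\{0\}$\;
\While{$F\ne\Real^m$}{
$F'=\{u:\bJ u\in F\text{ for all }\bJ\in\cN\}$. Correct the estimate of $F'$ by Lemma~\ref{lem:newton}\;
Draw a standard Gaussian element of the space of linear maps on $F'/F$ that commute with $\cA$\;
For each of its eigenspaces $B$, create $\dim B$ vertices, each with the space $\spn\{\bJ u:u\in B,\ \bJ\in\cA,\ \bJ F=0\}$\;
$F\leftarrow F'$\;}
Join two vertices with spaces $U,U'$ if $u^\top\bZ u'\ne0$ for some $u\in U$, $u'\in U'$, $\bZ\in\cL$\;
\KwOut{This graph and the spaces $U_0+\bO U$, together with $p-m$ vertices that have no edges and have equation space $U_0$.}
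\caption{Additive G-SCM Recovery}\label{alg:add}
\end{algorithm}

\begin{theorem}\label{thm:add}
There is an absolute constant $C$ with the following property. Let $X$ follow an additive linear G-SCM satisfying Assumptions~\ref{as:cond} and~\ref{as:add}, with arbitrary directed and confounding graphs, and let $\eta,\beta\in(0,1)$. From $n\ge(R/\beta)^C\eta^{-2}$ samples, Algorithm~\ref{alg:add}, run with $\max(R,1/\beta)$ in place of $R$, recovers the model to accuracy $\eta$ with probability at least $1-\beta$. It uses $O(np^4+p^C)$ operations.
\end{theorem}

The proof is in Appendix~\ref{app:add}.

\section{Conclusion}

We showed that linear structural equations can be learned in polynomial time without separating the hidden sources and without assuming that they act linearly. Bows, cycles and deterministic relations are all allowed. The results are theoretical, and we report no experiments. The exponent in Theorem~\ref{thm:main} is far too large for practical use, whereas Algorithm~\ref{alg:add} needs only fourth moments and linear algebra. It remains open whether the exponent in Theorem~\ref{thm:main} can be made independent of $d$, and whether confounding that is both dense and non-additive is computationally hard.

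\appendix

\section{Proof of main theorem}\label{app:main}

\subsection{Conventions and removal of exact relations}\label{app:conv}

Increasing $R$ preserves the assumptions, so assume $R\ge\max(1/\eta,1/\beta)$. We write $y\lesssim z$, or $y=O(z)$, if $|y|\le R^cz$, where $c$ is bounded by a polynomial in $d$ and \emph{does not depend on $L$}. Only finitely many such factors $R^c$ occur. We choose $c_0$ so that $L$ exceeds ten times the square of each of them. All cumulants of $\eps$ of order at most $K$ are $O(1)$.

The algorithm uses only cumulants of order at least two, which are invariant under shifts. We may therefore take $\mathbb E\eps=0$, at the cost of a factor $2^{2K}$ in the moment bound. Then $\eps_i=0$ for $i\notin V$. The range of $\Cov(X)$ is the span of the columns of $\bQ^{-1}$ indexed by $V$. Its nonzero eigenvalues are at least $R^{-3}$, and $U_0=\spn\{q_i:i\notin V\}$.

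Cumulants are polynomials in moments. By Chebyshev's inequality and a union bound, $O(\delta^{-2})$ samples ensure the following with probability at least $1-\beta/2$: every empirical cumulant tensor of $X$ of order at most $K$ is within $\delta$ of the true one in Frobenius norm. We condition on such a sample. It lies in $U_0^\perp$ almost surely, and $\delta<R^{-3}$, so the kernel of the sample covariance is exactly $U_0$.

Identify $V$ with $[m]$ and write $\eps$ for $\eps_V$. Then
\[
Y=\bW\eps,\qquad \|\bW\|,\ \|\bW^{-1}\|\le R,\qquad f_i=\bW^{-\top}e_i .
\]
Let $w_j$ be the columns of $\bW$, and put $\bar f_i=f_i/\|f_i\|$ and $n_i=|N(i)|$. A vector $u$ has \emph{coordinates} $a=\bW^\top u$, so that $u^\top Y=a^\top\eps$. For $i\in V$,
\begin{equation}\label{eq:lift}
U_i=U_0\oplus\bO\spn\{f_j:j\in V,\ j\preceq i\}.
\end{equation}

\subsection{The list contains every equation}

\begin{lemma}\label{lem:list}
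Under Assumptions~\ref{as:cond} and~\ref{as:ng}, with probability at least $1-\beta/2$, the list contains for every $i\in V$ a unit vector $u^{(i)}$ with $\|u^{(i)}-\bar f_i\|\lesssim\delta$.
\end{lemma}

\begin{proof}
If $m\le D'$, the list is a net of the whole sphere. Assume $m>D'$, and fix $i$ and one trial. Let $B_j$ be the ball of radius $k_0-1$ about $j$ in $H$, so that $|B_j|\le D$. Put $\gamma_j=\bG^\top w_j\in\Real^D$, so that $\bG^\top Y=\sum_j\gamma_j\eps_j$. Consider three events.
\begin{enumerate}[label=(E\arabic*),itemsep=0pt,leftmargin=*]
\item $\|\gamma_j\|_\infty\le\delta$ for all $j\in B_i$.
\item For all $j$ and all $l\in B_j\setminus B_i$, the distance from $\gamma_l$ to $\spn\{\gamma_{l'}:l'\in B_j\setminus\{l\}\}$ exceeds $\zeta=1/(2Rm^2)$.
\item $\|\bG\|_F^2\le4mD+1$.
\end{enumerate}
The matrix with rows $\gamma_j^\top$, $j\in B_i$, has $D$ independent centered Gaussian columns. Their covariance matrix has eigenvalues in $[R^{-2},R^2]$. Since $\delta\le1/(RD)$, each column has density at least $e^{-1/2}(2\pi R^2)^{-|B_i|/2}$ on $[-\delta,\delta]^{B_i}$. Hence (E1) has probability at least $(\delta/3R)^{D^2}$.

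Given all the other $\gamma_{l'}$, the vector $\gamma_l$ is Gaussian with covariance $\|f_l\|^{-2}\bI$, and $\|f_l\|\le R$. The span in (E2) has dimension less than $D$, so it lies in a hyperplane. For $l\notin B_i$, event (E1) is determined by the other $\gamma_{l'}$. Thus, given (E1), each pair $(j,l)$ violates (E2) with probability at most $R\zeta$, and (E2) fails with probability at most $1/2$.

On (E1), the projection of $\bG$ onto $\spn\{w_j:j\in B_i\}$ has Frobenius norm at most $RD\delta\le1$. The complementary projection is independent of (E1). By Markov's inequality, (E3) fails with conditional probability at most $1/4$. So all three events hold with probability at least $\frac14(\delta/3R)^{D^2}$. By the choice of the number of trials, with probability at least $1-\beta/2$ every $i$ has a trial in which they hold. Consider such a trial.

For $u$ with coordinates $a$, let $T_k(a)=\kappa(a^\top\eps,\eps^{[k-1]})$, a symmetric tensor of order $k-1\ge2$. Applying $\bW^{-1}$ to the last $k-2$ slots of the $k$th component of $\Phi_\bG(u)$ gives the array of vectors
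\begin{equation}\label{eq:fiber}
\sum_{l\in B_{j_1}}T_k(a)[l,j_1,\dots,j_{k-2}]\,\gamma_l ,\qquad j_1,\dots,j_{k-2}\in V.
\end{equation}
The sum may be restricted to $B_{j_1}$ because nonzero cumulants have connected index sets. For the same reason, only $l\in B_i$ contribute when $a=e_i$. By (E1), $\|\Phi_\bG(\bar f_i)\|\lesssim\delta$.

By (E2) and \eqref{eq:fiber}, every entry of $T_k(a)$ whose first index is outside $B_i$ is $O(\|\Phi_\bG(u)\|)$. By symmetry, this holds for every entry with any index outside $B_i$. Over all $3\le k\le k_0$, at most $D'$ entries have all indices in $B_i$. They are linear in $u$, so they vanish on a subspace of codimension at most $D'$. On that subspace, Assumption~\ref{as:ng} gives $\|u\|\lesssim\|\Phi_\bG(u)\|$. Therefore the top $m-D'$ singular values of $\Phi_\bG$ are $\gtrsim1$.

By (E3), $\|\widehat\Phi_\bG-\Phi_\bG\|\lesssim\delta$. So the top $m-D'$ singular values of $\widehat\Phi_\bG$ are also $\gtrsim1$, while $\|\widehat\Phi_\bG(\bar f_i)\|\lesssim\delta$. It follows that $\bar f_i$ is within $O(\delta)$ of the span of the bottom $D'$ right singular vectors, and hence within $O(\delta)$ of the net.
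\end{proof}

\subsection{The cost measures the size of a neighborhood}

\begin{lemma}\label{lem:cost}
(a) $\cost(u^{(i)})\le n_i$.

(b) Let $u$ be a unit vector with coordinates $a$, and let $I=\{i:|a_i|\ge t\}$. Then $|N(I)|\le\cost(u)$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:dep}, $\bM(\bar f_i)=\bW_{N(i)}\bC$. Here $\bW_{N(i)}$ consists of the columns $w_j$ with $j\in N(i)$, and $C_{jk}=\|f_i\|^{-k}\kappa(\eps_j,\eps_i^{[k]})$. By Assumption~\ref{as:faith}(a), $\bC$ has a right inverse of norm $O(1)$. Let $\bPi=\bPi_{u^{(i)},n_i}$. The matrix $\widehat\bM(u^{(i)})$ is within $O(\delta)$ of $\bM(\bar f_i)$, which has rank $n_i$. Hence $\|\bPi\widehat\bM(u^{(i)})\|\lesssim\delta$, and so $\|\bPi w_j\|\lesssim\delta$ for $j\in N(i)$.

Thus, up to coefficients of size $O(\delta)$, the vector $\bPi Y$ is a linear function of the $\eps_j$ with $j\notin N(i)$. These are jointly independent of $\eps_i$. By multilinearity, $\widehat\dep(u^{(i)\top}Y,\bPi Y)\lesssim\delta$, and this bound is less than $\tau$.

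(b) Let $r=\cost(u)$ be finite, so that $r\le d$. Let $\mathcal B$ be the set of coordinate vectors of the range of $\bPi_{u,r}$. It is a subspace of codimension $r$. By the definition of the cost,
\begin{equation}\label{eq:small}
\big|\kappa\big((a^\top\eps)^{[k']},b_1^\top\eps,\dots,b_k^\top\eps\big)\big|\lesssim\tau
\end{equation}
whenever $b_1,\dots,b_k\in\mathcal B\cap[-1,1]^V$, $k,k'\ge1$ and $k+k'\le K$.

\emph{Step 1: $a$ is nearly sparse.} Let $\omega$ be the $(s+1)$th largest of the $|a_i|$, with $\omega=0$ if $m\le s$. We claim that $\omega\lesssim\tau$, and we may assume $m>s$. A ball of radius two in $H$ has at most $d^2$ vertices. So among the $s+1$ largest coordinates we can greedily choose more than $s/d^2=3d(d+1)$ at pairwise distance at least three. For each chosen $i$, Assumption~\ref{as:faith}(a) gives $k\in\{2,\dots,d+2\}$ such that
\[
\mu_i=\kappa(a^\top\eps,\eps_i^{[k]})\quad\text{satisfies}\quad|\mu_i|\ge\omega/R .
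\]
Some set $J$ of $3d+1$ chosen indices has a common value of $k$. Two or more distinct elements of $J$ cannot be made into a connected set by adding one vertex. Hence
\begin{equation}\label{eq:diag}
\kappa(a^\top\eps,b_1^\top\eps,\dots,b_k^\top\eps)=\sum_{i\in J}\mu_i\,b_{1i}\cdots b_{ki}\qquad\text{for }b_1,\dots,b_k\in\Real^J .
\end{equation}
The space $\mathcal B_J=\mathcal B\cap\Real^J$ has codimension at most $d$ in $\Real^J$, and so dimension at least $2d+1$. A vertex $b$ of the polytope $\mathcal B_J\cap[-1,1]^J$ therefore has at least $2d+1$ coordinates equal to $\pm1$. The matrix $\bD=\mathrm{diag}(\mu_ib_i^{k-2})_{i\in J}$ then has at least $2d+1$ singular values that are at least $\omega/R$. Compressing $\bD$ to $\mathcal B_J$ changes it by a matrix of rank at most $2d$. So there are unit vectors $b',b''\in\mathcal B_J$ with $|b'^\top\bD b''|\ge\omega/R$. Apply \eqref{eq:small} and \eqref{eq:diag} to $b'$, $b''$ and $k-2$ copies of $b$. This gives $\omega\lesssim\tau$.

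\emph{Step 2: counting neighbors.} Let $a'$ keep the $s$ largest coordinates of $a$ and set the others to zero. Then $\|a-a'\|\lesssim\tau$. Since $\omega<t$, the vectors $a'$ and $a$ agree on $I$. Suppose that $|N(I)|>r$. Then $\mathcal B$ contains a vector $b$ with $\|b\|_\infty=1$ that is supported on at most $r+1\le s$ elements of $N(I)$. Choose $j$ with $|b_j|=1$, and $i\in I$ with $i\sim j$. Assumption~\ref{as:faith}(b), applied to $a'/R$ and $b$, gives $\dep(a'^\top\eps,b^\top\eps)\gtrsim t^h$. By \eqref{eq:small}, the same quantity is $\lesssim\tau=t^h/L$. This contradicts the choice of $L$.
\end{proof}

\subsection{The selected basis is correct}

The vectors $u^{(i)}$ have finite cost and span $\Real^m$, so Lemma~\ref{lem:spanner} applies. Put $r_l=\cost(u_l)$. By Lemmas~\ref{lem:spanner} and~\ref{lem:cost}(a),
\begin{equation}\label{eq:coef}
u^{(i)}=\sum_lC_{il}u_l,\qquad|C_{il}|\le2L^{n_i-r_l}\le 2L^d .
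\end{equation}
Let the $l$th row of $\bT$ be the coordinate vector of $u_l$. Obtain $\bT^\circ$ from $\bT$ by setting the entries of absolute value less than $t$ to zero. Let $\bD=\mathrm{diag}(1/\|f_i\|)$, whose diagonal entries are at least $1/R$. Then
\begin{equation}\label{eq:CT}
\|\bC\bT-\bD\|\lesssim\delta,\qquad\|\bC\bT^\circ-\bD\|\lesssim L^dt .
\end{equation}
Hence $\bT^\circ$ is invertible, with $\|(\bT^\circ)^{-1}\|\lesssim L^d$. Relabel the $u_l$ so that $\bT^\circ$ has a nonzero diagonal, and let $I_l$ be the support of its $l$th row. Since $l\in I_l$, Lemma~\ref{lem:cost}(b) gives
\begin{equation}\label{eq:chain}
n_l\le|N(I_l)|\le r_l .
\end{equation}

We claim that $r_l=n_l$ for all $l$. Fix an integer $r$, and let $J=\{i:n_i\le r\}$ and $J'=\{l:r_l\le r\}$. By \eqref{eq:chain}, $J'\subseteq J$. By \eqref{eq:coef}, $|C_{il}|\le2/L$ for $i\in J$ and $l\notin J'$. So \eqref{eq:CT} gives
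\[
\|\bC_{J,J'}\bT_{J',:}-\bD_{J,:}\|\lesssim1/L .
\]
The product $\bC_{J,J'}\bT_{J',:}$ therefore has rank $|J|$, which forces $J'=J$. As $r$ was arbitrary, the claim follows. Now \eqref{eq:chain} gives $N(I_l)=N(l)$, that is,
\begin{equation}\label{eq:tri}
T^\circ_{lj}\ne0\quad\Longrightarrow\quad j\preceq l .
\end{equation}
In particular $I_l\subseteq N(l)$, so $|I_l|\le d$.

\emph{The confounding graph.} Put $z=\bT^\circ\eps$. Then $\widehat\dep(u_l^\top Y,u_{l'}^\top Y)=\dep(z_l,z_{l'})+O(t)$. If $l\not\sim l'$, then $z_l$ and $z_{l'}$ are independent by \eqref{eq:dep}, \eqref{eq:mono} and \eqref{eq:tri}. The statistic is then $O(t)$, which is below $\sqrt t$.

Suppose that $l\sim l'$. By \eqref{eq:tri}, $\bT^\circ$ is block triangular with the classes as blocks. The inverse of each diagonal block is a submatrix of $(\bT^\circ)^{-1}$. So row $l$ has an entry of size $\gtrsim L^{-d}$ in a column $j$ of the class of $l$. The same holds for row $l'$ and a column $j'$ of its class, and $j\sim j'$. Assumption~\ref{as:faith}(b), applied to these two rows divided by $R$, gives $\dep(z_l,z_{l'})\gtrsim L^{-2dh}$. The statistic therefore exceeds $\sqrt t=L^{-2dh-2}$. We conclude that $\widehat H=H$.

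\emph{The equation spaces.} By \eqref{eq:tri} and invertibility, the rows of $\bT^\circ$ with index $j\preceq l$ form a basis of $\spn\{e_j:j\preceq l\}$. The smallest singular value of this basis is $\gtrsim L^{-d}$, and it is within $O(t)$ of the corresponding rows of $\bT$. By \eqref{eq:lift}, the distance from $\widehat U_l$ to $U_l$ is $O(L^dt)$, which is less than $1/R\le\eta$.

\emph{Complexity.} By \eqref{eq:param}, $1/\delta=R^{\mathrm{poly}(d)}$, and this bounds the sample size. A grid gives a net with at most $(D'/\delta)^{cD'}$ points, where $c$ is an absolute constant. So the size of the list, and the total number of operations, are at most $R^{(D^2+D')\mathrm{poly}(d)}$. The exponent depends only on $d$, because $k_0\le d+3$. It is polynomial in $d$ when $k_0\le4$. This proves Theorem~\ref{thm:main}. \qed

\section{Other proofs}

\subsection{Proof of Theorem~\ref{thm:add}}\label{app:add}

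Assume $R\ge1/\beta$. We use the notation of Appendix~\ref{app:conv}, but the exponents hidden in $\lesssim$ are now absolute constants. With probability at least $1-\beta/2$, the empirical cumulants of orders two and four have error at most some $\nu\lesssim n^{-1/2}$. By the choice of $C$, we may assume that $\nu/\eta$ is smaller than any fixed power of $1/R$. As before, $U_0$ is found exactly. We show that all computed subspaces have error $O(\nu)$.

Call the smallest nonzero singular value of a linear map its \emph{gap}. Suppose a map has gap at least $g$ and is known to within $\nu'\le g/4$. Then thresholding at $g/2$ gives its rank exactly, and its kernel and range to within $4\nu'/g$. This is Wedin's theorem; see \citet{stewart}.

Each subspace in Algorithm~\ref{alg:add} is the kernel or range of a linear map built from earlier subspaces. We represent subspaces by orthogonal projectors and quotients by orthogonal complements. Each map is then a polynomial expression of bounded degree in earlier quantities, with Lipschitz constant $O(1)$. Replacing the inner product on $\Real^m$ by the one that makes the $f_i$ orthonormal changes all induced norms, and hence all gaps, by a factor $O(1)$. To identify the subspaces and bound the gaps, we may therefore take $\bW=\bI$. Write $\bE_{ji}=e_je_i^\top$.

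\begin{enumerate}[(i),itemsep=2pt]
\item By additivity, $\kappa(\eps_i,\eps_j,\eps_k,\eps_l)=0$ unless $i\sim j$ and $k\sim l$. By Assumption~\ref{as:add}, the map $\bZ\mapsto\sum_{k,l}\kappa(\eps,\eps,\eps_k,\eps_l)Z_{kl}$ on symmetric matrices has gap $\gtrsim1$. Its range $\cL$ consists of all symmetric matrices supported on $H$.

\item If $j\preceq i$ and $\bZ\in\cL$, then only the $i$th column of $\bZ\bE_{ji}$ can be nonzero, and it is supported on $N(j)\subseteq N(i)$. So $\bE_{ji}\in\cA$. If $j\not\preceq i$, take $l\in N(j)\setminus N(i)$ and $\bZ=\bE_{jl}+\bE_{lj}$. Since $i\notin\{j,l\}$, the $(l,i)$ entry of $\bJ^\top\bZ+\bZ\bJ$ equals $J_{ji}$ or $2J_{ji}$. This position is not in $H$. Hence $\cA=\spn\{\bE_{ji}:j\preceq i\}$, and its defining map has gap $\gtrsim1$.

\item The trace form pairs $\bE_{ji}$ only with $\bE_{ij}$. So $\cN=\spn\{\bE_{ji}:j\prec i\}$, with gap $1$.

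\item Suppose $F=\spn\{e_j:j\in I\}$, where $I$ is closed downwards under $\preceq$. Since $\bE_{ji}u=u_ie_j$, we get $F'=\spn\{e_i:i\in I'\}$ with gap at least $1$, where $I'$ consists of those $i$ for which every $j\prec i$ lies in $I$. The set $I'$ is closed downwards, and $I'\setminus I$ is the union of the minimal classes outside $I$.

\item On $F'/F$, the algebra $\cA$ acts as all block diagonal matrices, with one block for each of these classes. The commutators of a matrix with the $\bE_{ii}$ display its off-diagonal entries. Its commutators with the $\bE_{ji}$, for $i,j$ in one class, display the differences of its diagonal entries. So the commuting maps are those that are scalar on each class, and the gap is $\gtrsim1$.

\item Let $B\subseteq F'/F$ be spanned by the class of $i$. The $\bJ\in\cA$ with $\bJ F=0$ are spanned by the $\bE_{jl}$ with $j\preceq l$ and $l\notin I$. Applying them to $B$ gives $\spn\{e_j:j\preceq i\}$. The two maps involved have gap at least $1$.

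\item By \eqref{eq:mono}, the form $u^\top\bZ u'$ in the last step vanishes identically if the two classes are not adjacent. Otherwise its norm is $\gtrsim1$.
\end{enumerate}

Return to the original inner product. The random map in the loop is obtained by projecting a standard Gaussian matrix onto the space in (v). It is diagonalizable with condition number $O(1)$. The difference between its eigenvalues on two classes is Gaussian with standard deviation $\gtrsim1$. So, with probability at least $1-\beta/2$, in every round its norm is $O(1)$ and these eigenvalues are separated by $\gtrsim1$. Its eigenspaces are then the spaces $B$ in (vi). By the Bauer--Fike theorem and continuity, an error $\nu'$ in the map leaves its eigenvalues in clusters of radius $O(\nu')$ about the true ones. Subtracting the real part of one value from each cluster and thresholding gives the eigenspaces to within $O(\nu')$.

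Thus each step multiplies the error by a factor $O(1)$. The only long chain of steps is $F\mapsto F'$. The next lemma prevents the factors from accumulating along it.

\begin{lemma}\label{lem:newton}
There is an absolute constant $c$ with the following property. Let $F=\spn\{f_j:j\in I\}$ with $I$ closed downwards. From an estimate of $\cA$ with error $\nu_1\le R^{-c}$ and an estimate $\widetilde F$ of $F$ with error $\xi\le R^{-c}$, one least squares problem gives an estimate of $F$ with error at most $R^c(\xi^2+\nu_1)$.
\end{lemma}

\begin{proof}
Write matrices in blocks with respect to $\widetilde F\oplus\widetilde F^\perp$. Then $F$ is the graph of a map $\bZ_0:\widetilde F\to\widetilde F^\perp$ with $\|\bZ_0\|\le2\xi$. Every $\bJ\in\cA$ preserves $F$, so
\[
\bJ_{21}+\bJ_{22}\bZ_0-\bZ_0\bJ_{11}=\bZ_0\bJ_{12}\bZ_0 .
\]
Let $\bJ^\alpha$ be the images of the $m^2$ standard matrix units under the estimated projector onto $\cA$. Minimize $\sum_\alpha\|\bJ^\alpha_{21}+\bJ^\alpha_{22}\bZ-\bZ\bJ^\alpha_{11}\|_F^2$ over $\bZ$. At $\bZ_0$ the residual has norm $O(\xi^2+\nu_1)$.

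The projector $\bE$ onto $F$ along the other $f_j$ belongs to $\cA$ and has norm at most $R^2$. It is therefore within $O(\nu_1)$ of a combination of the $\bJ^\alpha$ with coefficients $O(1)$. Its blocks are $\bE_{11}=\bI+O(\xi)$ and $\bE_{22}=O(\xi)$. So the same combination of the matrices $\bJ^\alpha_{22}\bZ-\bZ\bJ^\alpha_{11}$ has Frobenius norm at least $\|\bZ\|_F/2$. The linear part of the residual thus has all its singular values $\gtrsim1$. Hence the minimizer is within $O(\xi^2+\nu_1)$ of $\bZ_0$, and we return its graph.
\end{proof}

By (i)--(iii), $\cL$, $\cA$ and $\cN$ have error at most some $\nu_1\lesssim\nu$. Suppose that $F$ has error at most $2R^c\nu_1$. The uncorrected $F'$ then has error $\xi\le R^{c'}\nu_1$, for an absolute constant $c'$. Since $\nu_1\le R^{-2c'}$, we have $\xi^2\le\nu_1$. After the correction, the error is again at most $2R^c\nu_1$. By induction this holds in every round. Each output is a bounded number of steps away from these subspaces. So the graph is exact and, by \eqref{eq:lift}, the equation spaces have error $O(\nu)\le\eta$. Computing the empirical cumulants takes a number of operations of order $np^4$. The rest is linear algebra in dimension polynomial in $p$. \qed

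\subsection{Proof of Proposition~\ref{prop:target}}

(a) The variable $u_i^\top X$ is a function of the sources in $\bigcup_{j\preceq i}S(x_j)$. By \eqref{eq:mono}, the sets for $i$ and $i'$ intersect exactly when $i\sim i'$. The rows of an invertible matrix can be reordered and rescaled so that it has a unit diagonal.

(b) Let the other model have matrix $\bQ'$ and graph $H'$, and put $\bT=\bQ'\bQ^{-1}$. Its source mixtures have the distribution of $\bT\eps$. Relabel its equations so that $\bT$ has a nonzero diagonal. If $i\sim j$ in $H$, then $(\bT\eps)_i$ and $(\bT\eps)_j$ are dependent, so $H\subseteq H'$. Suppose that $H'=H$, $T_{ij}\ne0$ and $k\in N(j)$. Then $(\bT\eps)_i$ and $(\bT\eps)_k$ are dependent, so $k\in N(i)$. Hence $j\preceq i$, and the $i$th row of $\bQ'=\bT\bQ$ lies in $U_i$. \qed

\subsection{Proof of Proposition~\ref{prop:typical}}\label{app:typical}

\emph{Assumption~\ref{as:faith}(b).} Fix $i\sim j$, two supports of size $\min(s,m)$, and $\rho\in\{1/2,1/4,\dots\}$. Let $\mathcal D$ be the set of pairs $(a,b)$ with entries in $[-1,1]$, supported on these two sets, for which $|a_i|,|b_j|\ge\rho$. For $(a,b)\in\mathcal D$ put
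\[
c_k=\kappa\big((a^\top\eps)^{[k]},b^\top\eps\big),\qquad2\le k\le K-1 .
\]
These $2s+1$ quantities involve cumulants of different orders, so they are independent.

We claim that each $c_k$ contains a pair cumulant whose coefficient has size at least $\rho^K/(K+1)$. If $i=j$, the coefficient of $\kappa(\eps_i^{[k+1]})$ is $a_i^kb_i$. If $i\ne j$, the coefficient of $\kappa(\eps_i^{[r]},\eps_j^{[k+1-r]})$ is that of $y^r$ in $(a_iy+a_j)^k(b_iy+b_j)$. By Jensen's formula, the geometric mean of the modulus of this polynomial on the unit circle is
\[
\max(|a_i|,|a_j|)^k\max(|b_i|,|b_j|)\ge\rho^K .
\]
That mean is at most the sum of the absolute values of the coefficients, and the claim follows. Consequently, for $\theta\in(0,1)$,
\[
\Pr\big(\max_k|c_k|\le2\theta\big)\le\big(4\theta\phi(K+1)\rho^{-K}\big)^{2s+1}.
\]
Each $c_k$ is Lipschitz in $(a,b)$ for the maximum norm, with constant $\Lambda=\phi Ks^K$. The set $\mathcal D$ contains a $(\theta/\Lambda)$-net of size at most $(3\Lambda/\theta)^{2s}$. So the probability that $\max_k|c_k|\le\theta$ somewhere on $\mathcal D$ is at most $\phi^{\mathrm{poly}(d)}\theta\rho^{-K(2s+1)}$.

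Take $\theta=\gamma\rho^h$. Since $h>K(2s+1)$, this probability is at most $\phi^{\mathrm{poly}(d)}\gamma\rho$. Sum over $\rho$ and over the at most $p^{2s+2}$ choices of $i$, $j$ and the supports. The total is at most $\beta/2$ for some $\gamma=\beta(p\phi)^{-\mathrm{poly}(d)}$. Given $a,b$ with $a_ib_j\ne0$, choose $\rho$ with $\rho\le\min(|a_i|,|b_j|)\le2\rho$. Outside the exceptional event, $\max_k|c_k|>\gamma\rho^h\ge\gamma2^{-h}|a_ib_j|^h$.

\emph{Assumption~\ref{as:faith}(a).} By \eqref{eq:dep} and homogeneity, it suffices to treat $b$ supported on $N(i)$ with $|b_j|=\|b\|_\infty=1$. Repeat the argument with $a=e_i$ and $\rho=1$. There are $d+1$ independent quantities $c_2,\dots,c_{d+2}$, and the net has size at most $(3\Lambda/\theta)^d$. The total failure probability is at most $p^2\phi^{\mathrm{poly}(d)}\theta$, which is at most $\beta/2$ for a suitable $\theta=\beta(p\phi)^{-\mathrm{poly}(d)}$.

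\emph{Assumption~\ref{as:add}.} Consider the direction $v$ in which every $\kappa(\eps_i^{[4]})$ grows at rate $p$, and every $\kappa(\eps_i^{[2]},\eps_j^{[2]})$ with $i\sim j$ and $i\ne j$ grows at rate $1$. The derivative of $\boldsymbol\Xi$ along $v$ is block diagonal. On the loops it is $p\bI$ plus the adjacency matrix of a simple graph, and on the other edges it is $\bI$. So each of the at most $p^2$ ordered eigenvalues of $\boldsymbol\Xi$ grows at rate at least $1$. On any line parallel to $v$, the set where some eigenvalue lies in $[-1/R,1/R]$ therefore has length at most $2p^2\|v\|/R$. The projection along $v$ of an $n'$-dimensional cube of side $1/\phi$ has volume $\phi^{1-n'}\|v\|_1/\|v\|$. Since $\|v\|_1\le2p^2$, the failure probability is at most $4p^4\phi/R$. \qed

\medskip
\emph{Realizing the perturbation.} The moments of orders $1$ to $K$ of the distributions on $[-1,1]^2$ form a convex set. It has nonempty interior, because monomials are linearly independent. Moments and cumulants determine each other polynomially, so the cumulant vectors also contain a cube, whose side depends only on $K$. For each edge $i\sim j$ with $i\ne j$, add to $(\eps_i,\eps_j)$ an independent vector of this kind, and vary only its mixed cumulants of order at least three. Likewise add a scalar term to each $\eps_i$ with $i\in V$, and vary its cumulants of order at least three. Cumulants of independent sums add, so the pair cumulants range over a cube while the others stay fixed. Each new term can be made an extra coordinate of a source that the variables concerned already share. The sets $S(x_i)$ are unchanged, and an additive model remains additive.

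\subsection{Proof of Corollary~\ref{cor:graph}}\label{app:graph}

We first justify the interpretation of Condition~\ref{cond:sparse}. By linear algebra, it holds for some $R$ exactly when the following is true for each $i$: every $u\in U_i$ with $c_i\neq0$ and at most $|P_i|$ nonzero entries is a multiple of $q_i$. If this fails, replacing $q_i$ by such a $u$ gives a different choice that is at least as sparse. Suppose it holds, and consider any choice in Proposition~\ref{prop:target}(a). Its coefficient matrix in the basis $(q_j)$ is block triangular and invertible. So within each class its vectors can be reordered so that $u_i$ has $c_i\ne0$. Each $u_i$ is then either a multiple of $q_i$ or strictly less sparse.

We now describe the procedure. The exponents hidden in $\lesssim$ are absolute constants. Read the classes from $H$, and process them in order of increasing neighborhood size. Consider a class with equation space $U$ of dimension $r$.

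\emph{Candidate supports.} Take all sets of size at most $d'+1$. If $r\le d'$, do the following as well. For each set $Z$ of $r-1$ coordinates, choose a unit vector of $\widehat U$ that vanishes on $Z$, and take the set of its coordinates that exceed $\sqrt\eta$ in absolute value.

This family contains $P_i$ for every $i$ in the class. That is clear if $x_i$ has at most $d'$ direct causes, so suppose $r\le d'$. By Condition~\ref{cond:sparse}, the map $u\mapsto u_{P_i^c}$ on $U\cap q_i^\perp$ has all singular values at least $1/R$. Let $Z\subseteq P_i^c$ index $r-1$ rows of its matrix with maximal absolute determinant. By Cramer's rule, all rows are combinations of these with coefficients in $[-1,1]$. So this square submatrix has singular values at least $1/(Rp)$. The vector chosen for $Z$ is therefore within $O(\eta)$ of $\pm q_i/\|q_i\|$. Condition~\ref{cond:sparse}, with $u=q_i$ and $P=P_i\setminus\{k\}$ for $k\in P_i$, shows that the nonzero entries of $q_i$ have size at least $1/R$. Thresholding thus returns $P_i$.

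\emph{Selection.} Examine each distinct candidate support $P$ once, in order of increasing size. Let $E_P$ be the span of the right singular vectors of $u\mapsto u_{P^c}$ on $\widehat U$ with singular value at most $\sqrt\eta$. Let $F$ be the span of all vectors recorded so far, in this and earlier classes. If $E_P$ contains a unit vector at distance more than $\eta^{1/4}$ from $F$, record it together with $P$.

We show by induction that each recorded vector is within $O(\sqrt\eta)$ of a different $\pm q_j/\|q_j\|$, and that the class's equation $i$ is recorded exactly when $P_i$ is examined. By the induction hypothesis and Assumption~\ref{as:cond}, $F$ is within $O(\sqrt\eta)$ of the span of the $q_j$ already recorded. These include all $j$ strictly below the class. Every unrecorded $i$ in the class has $|P_i|\ge|P|$. A unit vector of $E_P$ is within $\eta$ of some $u\in U$ with $\|u_{P^c}\|\le2\sqrt\eta$.

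If $P$ is not one of the unrecorded $P_i$, Condition~\ref{cond:sparse} gives $|c_i|\lesssim\sqrt\eta$ for all unrecorded $i$. Then $u$ is within $O(\sqrt\eta)$ of $F$, and nothing is recorded. Suppose instead that $P=P_i$ for an unrecorded $i$. By the second inequality of the condition, this $i$ is unique in its class. The space $E_P$ is nonzero, and each of its unit vectors is within $O(\sqrt\eta)$ of $\pm q_i/\|q_i\|$. Such a vector is at distance $\gtrsim1$ from $F$, so it is recorded. Its error does not depend on the earlier errors, which completes the induction.

Finally, suppose that the directed graph is acyclic. The true assignment is then the only way to match the supports to the variables so that each support contains its variable, since any other matching would produce a directed cycle. Bipartite matching finds it. Vertices in one class have the same neighbors, so this also labels $H$ correctly. Dividing each recorded vector by the entry of its own variable, which has size $\gtrsim1$, gives $\bQ=\bI-\bA$ to within $O(\sqrt\eta)$. \qed

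\end{document}
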